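\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{The Optimal Cell-Probe Trade-off for Exactly $k$-wise Uniform Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to store a random permutation of $N$ points in little space, so that it can be evaluated and inverted quickly and any $k$ of its values are distributed exactly as under a uniform permutation. Pham and Ta (2026) assume such a family, with $k=3$ and a small error, as a route to faster hypergraph learning. For $k$-wise independent \emph{functions}, the optimal cell-probe trade-off between time and space is known. For permutations and general $k$, the fast constructions in the literature have an additive error, and the exact ones have no comparable evaluation time.

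We show that bijectivity costs only a constant factor in this trade-off. For all $k\le N$ and all $S\ge Ck$, where $C$ is an absolute constant, the optimal number of probes with $S$ cells of $\lceil\log_2N\rceil$ bits is
\[
\Theta\left(\min\left\{k,\;1+\frac{\log(N/k)}{\log(S/k)}\right\}\right).
\]
The upper bound is non-explicit. For $k\le N^{1-\gamma}$ with fixed $\gamma>0$, we also give an efficient word-RAM reduction. After a one-time random setup that fails with probability at most $1/N$, a constant number of calls to any $O(k)$-wise independent hash family evaluates or inverts an exactly $k$-wise uniform permutation. In both results the distribution need not be uniform on its support.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the permutation hashing problem, we draw a random permutation $\pi$ of a domain of size $N$, keep a short description of it, and use that description to answer queries for $\pi(x)$ and $\pi^{-1}(y)$. A uniform permutation takes about $N$ words to store. One therefore settles for \emph{$k$-wise uniformity}, which asks that the images of any $k$ points have the same law as under a uniform permutation. The question is how fast the queries can be for a given amount of space.

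Our starting point is the work of Pham and Ta~\cite{PT26} on non-adaptive learning of random hypergraphs. Their proposed acceleration of hierarchical splitting relabels the vertices at random. It is conditional on a family of almost $3$-wise uniform permutations that can be evaluated and inverted in near-constant time. They single out the lack of permutations that are both strongly pseudorandom and fast as the obstacle to using this technique at higher uniformity. The same lack was noted earlier for succinct dictionaries~\cite{DMPP06}.

For functions, the cell-probe question has been settled. Siegel~\cite{Sie04} proved that a $k$-wise independent function stored in $S$ words needs $\Omega(t^*)$ memory probes per evaluation, where
\begin{equation}
t^*=t^*(N,k,S):=\min\left\{k,\;1+\frac{\log(N/k)}{\log(S/k)}\right\}.
\label{eq:tstar}
\end{equation}
Polynomials and the construction of Larsen et al.~\cite{LPP24} match this bound. We prove that exactly $k$-wise uniform permutations, with inverse queries, have the same trade-off for every $k$ and every $S\ge Ck$. For example, $O(k)$ cells allow $O(1+\log(N/k))$ probes, and $O(k(N/k)^{\epsilon})$ cells allow $O(1/\epsilon)$ probes for $0<\epsilon\le1$. For $k\le N^{1-\gamma}$, and given a one-time random setup, we also transfer every word-RAM trade-off from functions to permutations.

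The optimal function families add up a few random table entries, and such a sum is almost never a bijection. We use three other ingredients.
\begin{itemize}
\item We give a Fourier criterion under which a distribution can be made exactly $k$-wise uniform by changing only its weights. The correction therefore costs nothing at query time.
\item We show that the criterion follows from a weak property, namely that two independent samples rarely agree on many points, once a constant number of samples are interleaved with fixed permutations. Layered lookup tables have this property at the optimal cost.
\item For the word RAM, we identify the domain with the edges of a locally sparse expander and rotate the edges around their endpoints. For $k\le N^{1-\gamma}$, a constant number of rotations meets the criterion.
\end{itemize}

\subsection{Related Work}

Non-adaptive learning of random hypergraphs was studied in~\cite{ART25,PT26}. Random relabeling was introduced for graphs by Ta and Scarlett~\cite{TS25}, who need only pairwise independence. Ta~\cite{Ta26} later obtained a faster graph decoder without permutations.

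Highly independent hashing with fast evaluation begins with Siegel~\cite{Sie04}. The word-RAM bounds were improved by Thorup~\cite{Tho13} and by Christiani, Pagh and Thorup~\cite{CPT15}, whose constructions also use a one-time setup with a small failure probability. The optimal cell-probe scheme of~\cite{LPP24} hard-wires a non-explicit expander. We borrow the non-contractive expansion condition of that paper, together with its union bound. Our lower bound is Siegel's argument, and the new content of Theorem~\ref{thm:probe} is the upper bound.

Affine and projective groups give exact permutation families for $k=2,3$ on suitable domain sizes. For larger $k$, the Feistel constructions of Luby and Rackoff~\cite{LR88} and Naor and Reingold~\cite{NR99} have an additive error, which composition reduces~\cite{KNR09}. Arbitman, Naor and Segev~\cite{ANS10} combine these tools with fast hashing to obtain constant time and polynomially small error. A recent preprint~\cite{OAI26} shows that $O(\log N)$ Thorp shuffles bring the whole permutation within polynomially small distance of uniform. An additive error $N^{-c}$ gives no control of events rarer than $N^{-c}$, whereas exact $k$-wise uniformity supports tail bounds as small as $e^{-\Omega(k)}$.

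On the exact side, Kuperberg, Lovett and Peled~\cite{KLP17} prove that unweighted families of size $N^{O(k)}$ exist. Finucane, Peled and Yaari~\cite{FPY15} give a recursive construction of much larger families, and our Lemma~\ref{lem:extend} uses a similar splitting of the domain. The closest earlier work is by Alon and Lovett~\cite{AL13}. They show that an almost $2k$-wise uniform family with error $N^{-\Omega(k)}$ supports an exactly $k$-wise uniform distribution. Lemma~\ref{lem:reweight} is a version of their theorem with a separate error for each Fourier level. It permits an inverse-polynomial error at the lowest levels, which is what a constant number of rounds provides. Finally, Liu, Tessaro and Vaikuntanathan~\cite{LTV21} alternate random shifts with fixed random permutations to obtain almost $k$-wise uniformity in $O(k)$ rounds. That architecture is the case $A=1$ of our layered tables.

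\subsection{Technical overview and contributions}

Both constructions first produce a fast distribution $\mu$ with small Fourier coefficients on the first $2k$ levels of the symmetric group. We then multiply $\mu$ by a weight close to $1$ that cancels the first $k$ levels exactly.

\begin{itemize}
\item \emph{Cell-probe model (Theorem~\ref{thm:probe}).} A point passes through $O(t^*)$ tables, each of which permutes and rotates blocks of the domain. If two memories give the same image to many points, then either they share many cells or many trajectories have merged by accident. Both events are unlikely. The Larsen--Shalev character bound~\cite{LS08} turns this into a power saving in each relevant representation. Interleaving with fixed random permutations multiplies the savings.

\item \emph{Word RAM (Theorem~\ref{thm:ram}).} A balanced $r$-round Feistel network fixes a $\sqrt k\times\sqrt k$ subgrid pointwise with probability at least $N^{-r\sqrt k/2}$. For constant $r$ and large $k$, this is far above the correct value $1/(N(N-1)\cdots(N-k+1))$. We therefore replace the grid by a graph with no small dense subgraph, defined by one hash function. For $k\le N^{1-\gamma}$, four rounds then contract level $j$ by $N^{-\Omega(j)}$. The weight becomes a rapidly convergent series, which also gives an efficient exact sampler.
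\end{itemize}

Table~\ref{tab:results} compares these results with earlier ones.

\begin{table}[htbp]
\centering\small
\begin{tabular}{|c|c|c|c|c|c|}
\hline
\textbf{Reference}&\textbf{Object}&\textbf{Error}&\textbf{Range}&\textbf{Space}&\textbf{Query cost}\\
\hline
\cite{Sie04,LPP24}&function&$0$&$k\le N$&$S\ge Ck$&$\Theta(t^*)$ probes\\
\hline
\cite{NR99,KNR09,ANS10}&permutation&$N^{-c}$&$k\le N^{1/2-\gamma}$&$O(1)$ hash functions&$O(1)$ calls\\
\hline
\cite{AL13,KLP17}&permutation&$0$&$k\le N$&$O(k)$&$O(k)$ probes\\
\hline
\textbf{Theorem~\ref{thm:probe}}&permutation&$0$&$k\le N$&$S\ge Ck$&$\Theta(t^*)$ probes\\
\hline
\textbf{Theorem~\ref{thm:ram}}&permutation&$0$&$k\le N^{1-\gamma}$&$O(1)$ hash functions&$O(1)$ calls\\
\hline
\end{tabular}
\caption{Schemes of order $k$ on $N$ points. Here $c,\gamma>0$ are fixed, $t^*$ is given by~\eqref{eq:tstar}, and the hash functions are $O(k)$-wise independent. The last row assumes that the one-time setup succeeds.}
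\label{tab:results}
\end{table}

\section{Problem Setup}
\label{sec:setup}

Let $N\ge2$ and $1\le k\le N$. Write $[N]=\{0,\dots,N-1\}$ and $(N)_k=N(N-1)\cdots(N-k+1)$, and let $\Sym_N$ be the symmetric group on $[N]$. Logarithms are to base $2$. A distribution on $\Sym_N$ is \emph{$k$-wise uniform} if
\[
\PP\big(\pi(x_1)=y_1,\dots,\pi(x_k)=y_k\big)=\frac1{(N)_k}
\]
for all distinct $x_1,\dots,x_k$ and all distinct $y_1,\dots,y_k$. As in~\cite{AL13}, the distribution need not be uniform on its support.

A transcript of $k$ adaptive queries to $\pi$ and $\pi^{-1}$ specifies at most $k$ values, so it has the same law as for a uniform permutation. Likewise, $K$ adaptive evaluations of a $K$-wise independent function have the same law as for a fully random function.

\subsection{Mathematical and Computational Assumptions}

A \emph{cell-probe scheme} with space $S$ and $t$ probes has a random memory of $S$ cells, each of $\lceil\log N\rceil$ bits. It has a deterministic decision tree of depth at most $t$ for each forward and each inverse query. Every memory in the support must yield a permutation and its inverse. The trees are fixed before the memory is drawn, so they may contain hard-wired objects that do not depend on the sample. This is the convention used for functions in~\cite{Sie04,LPP24}.

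On the \emph{word RAM}, words have $\Theta(\log N)$ bits and all stored data count toward the space. Arithmetic including division, bitwise operations, and drawing a uniform integer below a given word take constant time.

\subsection{Levels of a Distribution}

A \emph{monomial of degree $j$} is the indicator of an event $\pi(x_1)=y_1,\dots,\pi(x_j)=y_j$. Let $V_j$ be the span of the monomials of degree at most $j$, so that $V_iV_j\subseteq V_{i+j}$.

We take each irreducible representation $\rho$ of $\Sym_N$ in real orthogonal form and write $d_\rho$ for its dimension. Its \emph{level} is the least $j$ for which $\rho$ occurs in the action on $j$-tuples of distinct points. The space $V_j$ is spanned by the matrix entries of the representations of level at most $j$. Hence
\begin{equation}
\sum_{\mathrm{level}(\rho)\le j}d_\rho^2=\dim V_j\le N^{2j}.
\label{eq:dim}
\end{equation}
Only the trivial representation has level $0$, and the sign representation has level $N-1$.

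For matrices, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ denote the trace, Hilbert--Schmidt and operator norms. For a distribution $\mu$, put $\widehat\mu(\rho)=\EE_\mu\rho(\pi)$ and
\[
\mu_j(\pi)=\sum_{\mathrm{level}(\rho)=j}d_\rho\tr\big(\widehat\mu(\rho)^\top\rho(\pi)\big),
\qquad
\eps_j(\mu)=\sum_{\mathrm{level}(\rho)=j}d_\rho\|\widehat\mu(\rho)\|_1 .
\]
Let $\EE_U$ denote the uniform average on $\Sym_N$. Fourier inversion gives
\begin{equation}
\EE_\mu f=\EE_U\big[(1+\mu_1+\dots+\mu_j)f\big]\qquad\text{for }f\in V_j.
\label{eq:inversion}
\end{equation}
Finally, let $\Pi$ be the orthogonal projection onto $V_k$, and define functions $w_n\in V_{\min\{n,k\}}$ by
\begin{equation}
w_0=1,\qquad w_n=-\Pi\sum_{j=1}^{\min\{n,2k\}}\mu_j\,w_{n-j}.
\label{eq:series}
\end{equation}

\begin{lemma}[Reweighting]
\label{lem:reweight}
Let $2k\le N$, and suppose that $\eps:=\sum_{j=1}^{2k}\eps_j(\mu)\le1/3$. Then $w=\sum_{n\ge0}w_n$ converges, $|w-1|\le\eps/(1-\eps)$ everywhere, and $w\mu$ is a $k$-wise uniform distribution. If also $\eps_j(\mu)\le\eta^j$ for $1\le j\le2k$, then $|w_n|\le(2\eta)^n$ everywhere.
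\end{lemma}

\begin{proof}
For $f(\pi)=\sum_\rho\tr(F_\rho^\top\rho(\pi))$, let $\|f\|_\Ac=\sum_\rho\|F_\rho\|_1$. This is the Fourier algebra norm~\cite{Eym64}. The projection $\Pi$ does not increase it, and $\|\mu_j\|_\Ac=\eps_j(\mu)$.

By the singular value decomposition, $f$ is a combination, with total weight $\|f\|_\Ac$, of functions $\langle u,\rho(\pi)v\rangle$ with unit vectors $u,v$. Thus $|f|\le\|f\|_\Ac$. A product of two such functions has the same form in a tensor product. Splitting the tensor product into orthogonal irreducible summands bounds its norm by $\sum_i\|u_i\|\|v_i\|\le1$. Therefore $\|fg\|_\Ac\le\|f\|_\Ac\|g\|_\Ac$.

By~\eqref{eq:series}, $\|w_n\|_\Ac$ is at most the sum of $\eps_{j_1}\cdots\eps_{j_m}$ over the compositions $n=j_1+\dots+j_m$ with parts at most $2k$. Summing over $n\ge1$ gives at most $\sum_{m\ge1}\eps^m$. There are at most $2^n$ compositions of $n$, which gives the last claim.

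Summing~\eqref{eq:series} over $n$ yields $\Pi\big((1+\mu_1+\dots+\mu_{2k})w\big)=1$. If $f\in V_k$, then $wf\in V_{2k}$, so~\eqref{eq:inversion} gives
\[
\EE_\mu[wf]=\EE_U\big[(1+\mu_1+\dots+\mu_{2k})wf\big]=\EE_Uf.
\]
Since $w\ge1/2$, taking $f=1$ shows that $w\mu$ is a distribution. Taking $f$ to be a monomial shows that it is $k$-wise uniform.
\end{proof}

\subsection{Typical Graphs}

The word-RAM construction works on any graph with the following properties.

\begin{definition}
\label{def:typical}
Let $G$ be a graph with edge set $[N]$, obtained from a simple $B$-regular bipartite graph $\overline G$ by deleting at most two edges at each vertex. We call $G$ \emph{$(B,D)$-typical} if
\begin{enumerate}[label=(\roman*)]
\item the biadjacency matrix of $\overline G$, divided by $B$, has second singular value at most $B^{-1/4}$;
\item every set of $v\le4k$ vertices spans at most $Dv$ edges of $G$.
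\end{enumerate}
\end{definition}

The edges at a vertex $v$ are numbered $0,\dots,\deg v-1$. To \emph{navigate} $G$ is to compute a degree, or to convert between an edge and its description by an endpoint and a number.

\begin{lemma}
\label{lem:typical}
Fix $\gamma\in(0,1)$. There are positive constants $C_\gamma,c_\gamma,D$ such that the following holds for all large $N$ and all $k\le N^{1-\gamma}$. Let $Q\ge N$ be a power of two. A $C_\gamma k$-wise independent function $h_0:[N]\to[Q]$ defines a graph $G$ that can be navigated with $O(1)$ word operations and calls to $h_0$. With probability at least $1-1/N$, the graph is $(B,D)$-typical, where $B\ge N^{c_\gamma}$.
\end{lemma}

Appendix~\ref{app:typical} contains the construction and its proof.

\section{Layered Table Approach in the Cell-Probe Model}
\label{sec:tables}

We first describe the scheme when $N$ is a large power of two. It has a space parameter $S_1$ with $16k\le S_1\le\sqrt{kN}$.

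\subsection{Storage Procedure}

Put
\[
R^*=1+\left\lceil\frac{\log(1000N/k)}{\log(S_1/2k)}\right\rceil .
\]
If $R^*\ge k$, let $R=k$ and $A=1$. Otherwise let $R=R^*$, and let $A$ be the power of two in $(S_1/2R,\,S_1/R]$. Set $B=N/A$. In both cases
\begin{equation}
R=\min\{k,R^*\}=O(\log N),\qquad RA\le S_1,\qquad kB\ge\sqrt N.
\label{eq:params}
\end{equation}

Identify $[N]$ with $[A]\times\ZZ_B$. A \emph{table} is a permutation of the form
\[
\tau(a,b)=(\alpha(a),\,b+\beta(a)),\qquad\alpha\in\Sym_A,\quad\beta:[A]\to\ZZ_B.
\]
Its \emph{entry} at $a$ is $(\alpha(a),\beta(a))$, which fits in one cell. The inverse is also a table, so $2A$ cells support both directions with one probe.

Given hard-wired permutations $\phi_1,\dots,\phi_R$, a sequence of tables $T=(\tau_1,\dots,\tau_R)$ defines
\[
\pi_T=\tau_R\phi_R\cdots\tau_1\phi_1 .
\]
Evaluating $\pi_T$ at a point \emph{visits} one entry of each table. Call $T$ \emph{expanding} if, for every $j\le k$, any $j$ points together visit at least $j$ of the $RA$ entries.

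The memory holds $r=726$ expanding sequences $T_1,\dots,T_r$. With further hard-wired permutations $\psi_1,\dots,\psi_r$, it represents
\[
\pi=\pi_{T_r}\psi_r\cdots\pi_{T_1}\psi_1.
\]
Let $\nu$ be the law of $\pi$ when the $T_i$ are independent and uniform among the expanding sequences. The scheme multiplies the probability of each memory by $w(\pi)$, where $w$ is the weight that Lemma~\ref{lem:reweight} assigns to $\nu$.

\subsection{Evaluation Procedure}

Algorithm~\ref{alg:tables} answers a forward query with $rR$ probes. An inverse query undoes the same steps in reverse order.

\begin{algorithm}[H]
\caption{Evaluation with Layered Tables}
\label{alg:tables}
\begin{algorithmic}[1]
\REQUIRE A point $x\in[N]$ and the stored sequences $T_1,\dots,T_r$
\FOR{$i=1,\dots,r$}
\STATE $x\gets\psi_i(x)$
\FOR{$l=1,\dots,R$}
\STATE $(a,b)\gets\phi_l(x)$
\STATE Read the entry $(a',b')$ at $a$ in table $l$ of $T_i$, and set $x\gets(a',b+b')$
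\ENDFOR
\ENDFOR
\STATE Return $x$
\end{algorithmic}
\end{algorithm}

\subsection{Algorithmic Guarantees}

\begin{theorem}
\label{thm:probe}
There is an absolute constant $C$ such that the following holds for all $N\ge2$, all $1\le k\le N$ and all $S\ge Ck$, with $t^*$ as in~\eqref{eq:tstar} and with absolute implied constants.
\begin{enumerate}[label=(\alph*)]
\item There is a cell-probe scheme with space $S$ that represents an exactly $k$-wise uniform permutation of $[N]$ and answers every forward and inverse query with $O(t^*)$ probes.
\item Every cell-probe scheme with space $S$ for a $k$-wise uniform permutation needs $\Omega(t^*)$ probes, even for forward queries alone.
\end{enumerate}
\end{theorem}

The proof uses three lemmas. Call a distribution $\mu$ on $\Sym_N$ \emph{separated} if independent samples $\pi,\pi'$ satisfy
\begin{equation}
\PP\big(|\{x:\pi(x)=\pi'(x)\}|\ge f\big)\le N^{-\min\{f,k\}/60}
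\qquad\text{for every integer }f\ge N^{3/4}.
\label{eq:separated}
\end{equation}

\begin{lemma}
\label{lem:separated}
Let $N$ be a large power of two and $16k\le S_1\le\sqrt{kN}$. There are $\phi_1,\dots,\phi_R$ such that expanding sequences exist and the law of $\pi_T$, for a uniform expanding $T$, is separated.
\end{lemma}

This is proved in Appendix~\ref{app:tables}. The next lemma applies to any separated distribution.

\begin{lemma}[Amplification]
\label{lem:amplify}
Let $N$ be large, let $k\le N/4$, and let $\pi_1,\dots,\pi_r$ be $r=726$ independent samples from a separated distribution $\mu$. There are fixed $\psi_1,\dots,\psi_r$ such that the law $\nu$ of $\pi_r\psi_r\cdots\pi_1\psi_1$ satisfies $\sum_{j=1}^{2k}\eps_j(\nu)=O(1/N)$.
\end{lemma}

\begin{proof}
Let $\rho$ have level between $1$ and $2k$, character $\chi$ and dimension $d$. It is neither trivial nor the sign, so $d\ge N-1$. By~\eqref{eq:dim}, $d\le N^{2k}$. Put
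\[
\theta:=\frac{\|\widehat\mu(\rho)\|_2^2}{d}=\frac{\EE\chi(\sigma)}{d},\qquad\sigma=\pi^{-1}\pi',
\]
where $\pi,\pi'$ are independent samples from $\mu$. The number $f$ of fixed points of $\sigma$ is the number of points where $\pi$ and $\pi'$ agree. Let $f_0=\frac12\log_Nd$, so that $f_0\le k$. There are three cases.
\begin{itemize}
\item If $f\le N^{3/4}$, then Fact~\ref{fact:character} in Appendix~\ref{app:ineq} gives $|\chi(\sigma)|/d\le d^{-1/10}$.
\item Suppose that $f\le f_0$. Then $\sigma$ is a fixed-point-free element of a copy of $\Sym_{N-f}$, whose index is at most $N^f\le\sqrt d$. By Frobenius reciprocity, every irreducible constituent of the restriction of $\rho$ has dimension at least $\sqrt d$. Applying Fact~\ref{fact:character} to each constituent gives $|\chi(\sigma)|/d\le d^{-1/20}$.
\item By~\eqref{eq:separated}, the remaining case has probability at most $N^{-f_0/60}=d^{-1/120}$.
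\end{itemize}
Hence $\theta\le2d^{-1/120}\le d^{-1/121}$ for large $N$.

Now draw the $\psi_i$ independently and uniformly. By Schur's lemma, $\EE_\psi\|X\rho(\psi)Y\|_2^2=\|X\|_2^2\|Y\|_2^2/d$ for any $d\times d$ matrices $X,Y$. Induction gives $\EE_\psi\|\widehat\nu(\rho)\|_2^2=d\theta^r$. Since $\|X\|_1\le\sqrt d\,\|X\|_2$,
\[
\EE_\psi\big[d\,\|\widehat\nu(\rho)\|_1\big]\le d^2\theta^{r/2}\le d^{-1}.
\]
By Fact~\ref{fact:zeta}, the sum over $\rho$ is $O(1/N)$. Some choice of the $\psi_i$ attains this bound.
\end{proof}

\begin{lemma}
\label{lem:extend}
Let $N/2\le N_0\le N$ and $k\le N_0$. A $k$-wise uniform scheme on $[N_0]$ with space $S$ and $t$ probes gives one on $[N]$ with space $4S+1$ and $4t+1$ probes.
\end{lemma}

\begin{proof}
Let $X$ be the first $N_0$ points and $Y$ the last $N_0$ points. Then $Z=[N]\setminus Y$ is contained in $X$. Let $\kappa_l$ exchange the first $l$ points with the last $l$ points. For $0\le l\le|Z|$, these permutations represent all double cosets of $\Sym_Z\times\Sym_Y$. So, for a suitable random $l$, the product $\zeta\sigma_2\kappa_l\sigma_3\zeta'$ is uniform when $\zeta,\zeta'\in\Sym_Z$ and $\sigma_2,\sigma_3\in\Sym_Y$ are uniform and all five variables are independent.

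Multiply on the left and right by independent uniform $\sigma_1,\sigma_4\in\Sym_X$. These absorb $\zeta$ and $\zeta'$, so $\sigma_1\sigma_2\kappa_l\sigma_3\sigma_4$ is uniform. Replacing the $\sigma_i$ by independent $k$-wise uniform permutations does not change the transition matrix on $k$-tuples. Store these four permutations and the integer $l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:probe}]
We treat the upper bound first. If $S\ge2N$, store a uniform permutation and its inverse. Otherwise $N>Ck/2$. Let $N_0$ be the largest power of two not exceeding $N$, and put $S_1=\min\{S/(9r),\sqrt{kN_0}\}$. For large $C$, the integer $N_0$ is large, $N_0\ge256k$, and $S_1\ge16k$.
\begin{itemize}
\item \textbf{Exactness.} Build the scheme on $[N_0]$, choosing the $\phi_i$ by Lemma~\ref{lem:separated} and the $\psi_i$ by Lemma~\ref{lem:amplify}. Lemma~\ref{lem:reweight} shows that the reweighted memory represents a $k$-wise uniform permutation. Extend it to $[N]$ by Lemma~\ref{lem:extend}.

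\item \textbf{Space and probes.} The space is at most $8rS_1+1\le S$, and a query makes at most $4r\min\{k,R^*\}+1$ probes. If $S_1=\sqrt{kN_0}$, then $R^*=O(1)$. If $S_1=S/(9r)$ and $C\ge(18r)^2$, then $\log(S_1/2k)\ge\frac12\log(S/k)$. In both cases the number of probes is $O(t^*)$.

\item \textbf{Lower bound.} We follow~\cite{Sie04}. Let a scheme make $t$ probes. Since $\pi(0)$ is not constant, $t\ge1$, and this settles $k>N/2$. Put $z=\lfloor k/8\rfloor$. If $t>z/2$, then $t\ge k/16$ and we are done. So assume that $t\le z/2$ and $k\le N/2$. In particular, $k\ge8$ and $N\ge16$.

For a fixed memory and forward query, a uniform set $Z$ of $z$ cells contains all the probed cells with probability at least $p=(z/2S)^t$. Suppose that $pN\ge2k$. The expected number of queries answered within $Z$ is then at least $2k$, so at least $k$ are answered with probability at least $1/N$. By averaging, there is a fixed $Z$ whose contents determine $k$ values of $\pi$ with probability at least $1/N$ over the memory. Any one such content has probability at most $1/(N)_k$. Thus
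\[
\frac1N\le(2N)^{k/8}\left(\frac2N\right)^k\le N^{-19k/32},
\]
which is false. Hence $p<2k/N$, and $t>\log(N/2k)/\log(32S/k)$. Together with $t\ge1$, this gives $t=\Omega(t^*)$.\qedhere
\end{itemize}
\end{proof}

\section{Rotation Approach on the Word RAM}
\label{sec:rotation}

The hard-wired permutations of Section~\ref{sec:tables} have long descriptions. We now give a construction whose only stored objects are hash functions. Let $\Hc$ be a $2k$-wise independent family of functions $[N]\to[Q]$, where $N\le Q\le2N$. Let $G$ be a typical graph, and let $m$ be a constant to be chosen.

\subsection{Evaluation Procedure}

A \emph{left round} with function $h$ sends the edge numbered $c$ at a left vertex $v$ to the edge numbered $(c+h(v))\bmod\deg v$ at $v$. This permutes the edge set $[N]$. A \emph{right round} does the same at the right vertices. A \emph{double round} is a left round followed by an independent right round.

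\begin{algorithm}[H]
\caption{Evaluation by Rotations}
\label{alg:rotation}
\begin{algorithmic}[1]
\REQUIRE An edge $x\in[N]$ of $G$ and functions $h_1,\dots,h_{4m}\in\Hc$
\FOR{$i=1,\dots,4m$}
\STATE Let $v$ be the left endpoint of $x$ if $i$ is odd, and its right endpoint otherwise
\STATE Let $c$ be the number of $x$ at $v$
\STATE $x\gets$ the edge numbered $(c+h_i(v))\bmod\deg v$ at $v$
\ENDFOR
\STATE Return $x$
\end{algorithmic}
\end{algorithm}

The inverse runs the rounds backwards and subtracts the shifts. Let $\mu$ be the law of the permutation when the $h_i$ are independent draws from $\Hc$.

\subsection{Sampling Procedure}

Computing the full weight of Lemma~\ref{lem:reweight} could take $N^{\Omega(k)}$ time. We instead evaluate one randomly chosen term of the series, in the spirit of series methods for exact sampling~\cite{Dev86}. Expensive terms are chosen so rarely that their expected cost is negligible. Put $\xi=N^{-C_1-2}$, where $C_1$ is the absolute constant of Lemma~\ref{lem:compute} below.

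\begin{algorithm}[H]
\caption{Sampling Procedure}
\label{alg:sampling}
\begin{algorithmic}[1]
\STATE Draw $h_1,\dots,h_{4m}$ independently from $\Hc$, and let $\pi$ be the permutation they define
\STATE Draw $n\ge0$ with probability $p_n=(1-\xi)\xi^n$
\STATE Set $a\gets\frac12$ if $n=0$, and $a\gets\frac12\big(1+w_n(\pi)/p_n\big)$ otherwise
\STATE With probability $a$, return $(h_1,\dots,h_{4m})$; otherwise start again
\end{algorithmic}
\end{algorithm}

In the rare branch $n\ge1$ we count bit operations on an unbounded work tape, since the scratch space may exceed what one word can address. None of this scratch space is kept.

\subsection{Algorithmic Guarantees}

\begin{theorem}
\label{thm:ram}
Fix $\gamma\in(0,1)$. There is a constant $C_\gamma$ with the following property. Let $k\le N^{1-\gamma}$, and let $Q\in[N,2N]$ be a power of two. Let $\Hc$ be a $C_\gamma k$-wise independent family of functions $[N]\to[Q]$, each stored in $S$ words and evaluated in time $t$. There is a one-time setup, using one draw from $\Hc$, that succeeds with probability at least $1-1/N$. Whenever it succeeds, it defines a distribution on $\Sym_N$ such that:
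\begin{enumerate}[label=(\alph*)]
\item the distribution is exactly $k$-wise uniform;
\item a permutation and the setup occupy $O(S)$ words, and each forward or inverse query uses $O(1)$ hash evaluations and $O(t)$ worst-case time;
\item a permutation can be sampled with $O(1)$ draws from $\Hc$ and $O(t)$ further time, in expectation.
\end{enumerate}
The implied constants depend only on $\gamma$.
\end{theorem}

As in~\cite{CPT15}, a failure of the setup is not detected, and one successful setup serves all later samples and all $k$-tuples. The proof uses two lemmas, both proved in Appendix~\ref{app:rotation}.

\begin{lemma}
\label{lem:decay}
Let $G$ be $(B,D)$-typical with $D\ge1$ and $B\ge2^{13}D^3$, and put $\delta=(2^{13}D^3/B)^{1/(64D)}$. If $\rho$ has level $j$ with $1\le j\le2k$, then
\[
\|\widehat\mu(\rho)\|\le\big(5B^{-1/4}+5\sqrt\delta\big)^{mj}.
\]
\end{lemma}

\begin{lemma}
\label{lem:compute}
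There is an absolute integer constant $C_1$ with the following property. If $m\le N$, and $G$ and $\pi$ are given as tables, then steps 3 and 4 of Algorithm~\ref{alg:sampling} can be carried out exactly in expected time $N^{C_1n}$ for every $n\ge1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ram}]
If $N$ is bounded in terms of $\gamma$, store a uniform permutation and its inverse. Otherwise take $C_\gamma\ge2$ as in Lemma~\ref{lem:typical}. The setup draws $h_0$, and it succeeds if the resulting graph is typical. Fix such an $h_0$.
\begin{itemize}
\item \textbf{Exactness.} Since $B\ge N^{c_\gamma}$ and $D$ is constant, Lemma~\ref{lem:decay} gives $\|\widehat\mu(\rho)\|\le N^{-c'mj}$ at level $j\le2k$, for some $c'=c'(\gamma)>0$. By~\eqref{eq:dim}, $\eps_j(\mu)\le N^{(2-c'm)j}$. Take $m=\lceil(C_1+5)/c'\rceil$. Then $\eps_j(\mu)\le(\xi/4)^j$, so Lemma~\ref{lem:reweight} applies and $|w_n|\le(\xi/2)^n\le p_n$ for $n\ge1$. Thus $a\in[0,1]$. Given $\pi$, a trial accepts with probability
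\[
\frac12+\frac12\sum_{n\ge1}w_n(\pi)=\frac{w(\pi)}2 .
\]
The output therefore has law $w\mu$, which is $k$-wise uniform.

\item \textbf{Space and evaluation time.} We store $4m+1$ members of $\Hc$. By Lemma~\ref{lem:typical}, each of the $4m$ rounds uses $O(1)$ hash evaluations and word operations.

\item \textbf{Sampling time.} Since $\EE_\mu w=1$, the expected number of trials is $2$. Drawing $n$ takes constant expected time. With probability $\xi$, a trial tabulates $G$ and $\pi$, at cost $O(Nt\log N)$. By Lemma~\ref{lem:compute}, the remaining expected cost of the branch $n\ge1$ is at most $\sum_{n\ge1}\xi^nN^{C_1n}=O(N^{-2})$.\qedhere
\end{itemize}
\end{proof}

If the rejection step is omitted, then~\eqref{eq:inversion} shows that each $k$-tuple of distinct points has each possible image with probability $(1\pm1/N)/(N)_k$. So independent hash functions already give a small \emph{relative} error.

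Every word-RAM trade-off for functions now transfers to permutations in the range of Theorem~\ref{thm:ram}. For example,~\cite[Corollary~1]{CPT15} constructs, for each integer $q\ge1$, a family that is $K$-wise independent with probability at least $1-1/N$. Its space is $O(KN^{1/q}q^3)$ and its time is $O(q^2+q^3\log K/\log N)$. Theorem~\ref{thm:ram} gives permutations with the same bounds at $K=k$, with total setup failure probability at most $2/N$. For constant $k$, no random setup is needed.

\begin{corollary}
\label{cor:constant}
Fix $k$. For every $N\ge\max\{k,2\}$, given a prime $Q\in[N,2N]$, an exactly $k$-wise uniform permutation of $[N]$ can be sampled in $O(1)$ expected time, stored in $O(1)$ words, and evaluated and inverted in $O(1)$ worst-case time.
\end{corollary}

\begin{proof}
We may assume that $N$ is large. Let $B=\lceil\sqrt N\rceil$. For $c,z\in[B]$ with $cB+z<N$, let the edge $cB+z$ join the left vertex $z$ to the right vertex $(z+c)\bmod B$, with number $c$ at both ends. This graph is $K_{B,B}$ with at most two edges deleted at each vertex. It is $(B,k)$-typical, because $v\le4k$ vertices span at most $v^2/4\le kv$ edges. Let $\Hc$ consist of the polynomials of degree less than $2k$ modulo $Q$. The proof of Theorem~\ref{thm:ram} applies, since only Lemma~\ref{lem:typical} needed $Q$ to be a power of two.
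\end{proof}

\section{Discussion}

\subsection{Obstacles to a Word-RAM Scheme for All $k$}

Rotations alone cannot extend Theorem~\ref{thm:ram} to $k=N^{1-o(1)}$. A round in a graph of degree $B$ has about $N/B$ shifts. For $k\le N/3$, it therefore contributes $O(\min\{k,N/B\}\log B)=O(k\log(N/k))$ bits of entropy to the image of a $k$-tuple. Uniformity needs $\Omega(k\log N)$ bits, and hence $\Omega(\log N/\log(N/k))$ rounds. The tables of Section~\ref{sec:tables} avoid this barrier because each entry carries about $\log N$ bits. We do not know how to describe their hard-wired permutations succinctly, or how to sample their weights efficiently.

\subsection{Permutation Techniques in Hypergraph Learning}

Corollary~\ref{cor:constant} supplies the family assumed in~\cite[Section~4.2]{PT26}, with zero error, for every domain size and every fixed order. We do not analyze the conditional decoder sketched there, and we claim no new learning bound. At order three and additive error $N^{-3}$, composed Feistel networks~\cite{NR99,KNR09,ANS10} already serve on suitable domain sizes. The new points are exactness and the optimal dependence on a growing order.

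\section{Conclusion}

In the cell-probe model, exactly $k$-wise uniform permutations have the same time--space trade-off as $k$-wise independent functions, for every $k$ and all space at least $Ck$. For $k\le N^{1-\gamma}$, after a one-time random setup, they cost only a constant number of hash evaluations on the word RAM.

Three questions remain open here. Can the word-RAM reduction cover all $k$ if $O(k)$ extra words are allowed? Can its setup be made deterministic? Can the same bounds be attained by a distribution that is uniform on its support? Our constants are large, and we have not tried to optimize them.

\appendix

\section{Some standard inequalities}
\label{app:ineq}

\paragraph{Adapted Chernoff bound.}
Let $X_1,\dots,X_n$ be indicators revealed in order, and let $p_i$ be the conditional probability of $X_i=1$ given the past. If $\sum_ip_i\le M$ always, then for every $u>0$,
\begin{equation}
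\PP\Big(\sum_iX_i\ge u\Big)\le(eM/u)^u.
\label{eq:chernoff}
\end{equation}
This is trivial for $u\le M$. Otherwise, apply Markov's inequality to the supermartingale $\prod_i\theta^{X_i}e^{-(\theta-1)p_i}$ with $\theta=u/M$.

\paragraph{Schur test.}
A nonnegative matrix with row sums at most $a$ and column sums at most $b$ has operator norm at most $\sqrt{ab}$.

\subsection{Character estimates}

\begin{fact}[Larsen and Shalev~\cite{LS08}]
\label{fact:character}
For all large $n$, if $\sigma\in\Sym_n$ has at most $n^{3/4}$ fixed points, then $|\chi(\sigma)|\le\chi(1)^{9/10}$ for every irreducible character $\chi$.
\end{fact}

This is the case $a=3/4$ of their bound $|\chi(\sigma)|\le\chi(1)^{(1+a)/2+o(1)}$ for permutations with at most $n^a$ fixed points. The $o(1)$ term is uniform in $\sigma$ and $\chi$.

\begin{fact}[Liebeck and Shalev~\cite{LS04}]
\label{fact:zeta}
The sum of $1/\chi(1)$ over the irreducible characters of $\Sym_n$ other than the trivial and sign characters is $O(1/n)$.
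\end{fact}

\section{Proof of Lemma~\ref{lem:typical} (Typical Graph Probability)}
\label{app:typical}

Put $\ell=\lceil4/\gamma\rceil$ and $D=8(\ell+3)$. Let $M$ be the largest power of two with $M^{\ell+5/2}\le N$, and let $B=\lceil(N/M^{\ell+2})^{1/2}\rceil$. For large $N$,
\[
M^{1/4}\le B=O(M^{1/4}),\qquad N\le M^{\ell+3},\qquad4k\le M^{\ell-1}.
\]
The last inequality holds because $3.5/(\ell+2.5)<\gamma$. In particular, $B\ge N^{1/(4\ell+12)}$.

A \emph{string} is a tuple $a=(a_0,\dots,a_\ell)\in[M^2]\times[M]^\ell$, and its \emph{tail} is $(a_1,\dots,a_\ell)$. For each color $c\in[B]$, define a permutation $\varphi_c$ of the strings by steps $i=0,1,\dots,\ell+1$. Step $i$ replaces character $i\bmod(\ell+1)$ by its exclusive-or with the low bits of
\[
h_0(i,\,c,\,\text{the current values of the other characters}).
\]
There are at most $(\ell+2)BM^{\ell+1}\le N$ such arguments, and we encode them in $[N]$. The long character is updated first and last. Thus $\varphi_c^{-1}$ has the same form, with the short characters in reverse order.

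Both sides of $\overline G$ are copies of $W=\{\text{strings}\}\times\ZZ_B$. The edge of color $c$ at the left vertex $v=(a,z)$ goes to $\Phi_c(v)=(\varphi_c(a),z+c)$. The last coordinate makes $\overline G$ simple. Identify $W$ with $[\,|W|\,]$, label this edge $c|W|+v$, and let $G$ keep the labels below $N$.

Since $(B-2)|W|<N\le B|W|$, at most two edges are deleted at each vertex. The remaining colors at a vertex form an initial segment of $[B]$, and they serve as the edge numbers. At most one color is partly present. Navigation therefore takes $O(1)$ evaluations of the maps $\Phi_c^{\pm1}$.

Each probability or expectation below involves at most $C_\gamma k$ adaptive evaluations of $h_0$ at a time, if $C_\gamma$ is large. We may therefore compute it for a fully random $h_0$.

\subsection*{Bounding the second singular value}

We use the trace method, as in~\cite{BS87}. View $\Phi_c$ as a permutation matrix. For fixed $a$, the string $\varphi_c(a)$ is uniform, so $B^{-1}\sum_c\EE\Phi_c$ is the matrix that averages over $W$. It suffices to bound the norm of
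\[
\Delta=\frac1B\sum_c(\Phi_c-\EE\Phi_c).
\]
The matrices $\Phi_c-\EE\Phi_c$ are independent, have mean zero, and have norm at most $2$. Let $p=24(\ell+3)$ and expand $\EE\tr(\Delta\Delta^\top)^p$ over sequences of $2p$ colors. A sequence contributes zero if some color occurs exactly once. The other sequences use at most $p$ colors, so there are at most $B^pp^{2p}$ of them. Hence $\EE\|\Delta\|^{2p}\le N(2p)^{2p}B^{-p}$. Since $B^{p/2}\ge N^3$, Markov's inequality gives $\PP(\|\Delta\|>B^{-1/4})=O(N^{-2})$.

\subsection*{Bounding the density of small sets}

If condition (ii) fails, repeatedly delete vertices of degree at most $D$ from the offending set. This leaves a nonempty subgraph with at most $4k$ vertices and minimum degree greater than $D$. Let $X$ and $Y$ be the sets of tails on its two sides. By the symmetry between $\varphi_c$ and $\varphi_c^{-1}$, it suffices to treat $n:=|X|\ge|Y|$. Enlarge $Y$ to size $n$. For each tail in $X$, choose one vertex with that tail and $D$ of its edges. We obtain $n$ strings with distinct tails, each with $D$ distinct colors, such that all $Dn$ strings $\varphi_c(a)$ have their tails in $Y$.

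Fix the strings, their colors and $Y$. Expose $h_0$ while processing the $Dn$ pairs $(a,c)$ in turn. Compare the current computation with an ideal one that uses fresh uniform values in steps $0,\dots,\ell$. The two can be coupled to agree until the ideal one reaches an argument that is already exposed.

This cannot happen at step $0$, since the combination of tail and color is new. At a step $1\le i\le\ell$, the ideal argument contains the updated characters $0,\dots,i-1$, which are uniform on $M^{i+1}$ values. It also contains $c$ and the original characters $i+1,\dots,\ell$. At most $M^i$ earlier pairs share these last data, because the tails are distinct. So step $i$ meets an exposed argument with probability at most $1/M$.

The ideal tail after step $\ell$ is uniform, and the last step does not change it. Given the past, the true tail thus lies in $Y$ with probability at most $\ell/M+n/M^\ell\le(\ell+1)/M$. A union bound shows that (ii) fails with probability at most
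\[
2\sum_{n\ge1}\left(M^{\ell+2}\,M^\ell\Big(\frac{(\ell+1)B}{M}\Big)^D\right)^n
\le2\sum_{n\ge1}M^{(2\ell+2-D/2)n}=O(N^{-2}).
\]
Together with the spectral bound, this proves the lemma.\qed

\section{Analysis of layered tables}
\label{app:tables}

We prove Lemma~\ref{lem:separated}. Draw $\phi=(\phi_1,\dots,\phi_R)$ and two table sequences $T,T'$ independently and uniformly. We condition on expansion only at the end.

\subsection*{Bounding the failure of expansion}

If $R^*\ge k$, each point visits $k$ entries, so every sequence is expanding. Otherwise fix $T$. The maps that send a point to its position just before $\tau_i$, for $i=1,\dots,R$, are independent uniform permutations.

Fix $j\le k$ points and $j$ entries, of which $a_i$ lie in table $i$. The points visit only these entries with probability at most $\prod_i(a_i/A)^j$. By the inequality of arithmetic and geometric means, this is at most $(j/RA)^{Rj}$. Since $R\ge2$ and $(RA/k)^{R-1}\ge1000N/k$,
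\begin{equation}
\PP(T\text{ is not expanding})
\le\sum_{j=1}^k\left(e^2\,\frac Nj\Big(\frac j{RA}\Big)^{R-1}\right)^j
\le\sum_{j\ge1}\Big(\frac{e^2}{1000}\Big)^j<\frac1{100}.
\label{eq:expansion}
\end{equation}

\subsection*{Bounding identical trajectories}

Call a point \emph{steady} if its positions under $T$ and $T'$ agree after every layer. Call it \emph{merging} if it is not steady but has the same final image. Let $n\ge N^{3/4}/2$ be an integer, and put $g=\min\{n,k\}$.

Every entry visited by a steady point has the same content in $T$ and $T'$. So if $T$ is expanding and $n$ points are steady, then $T$ and $T'$ agree in at least $g$ entries. Two uniform tables agree in $a$ specified entries with probability $1/((A)_aB^a)$. Hence, for every fixed $\phi$,
\begin{equation}
\PP_{T,T'}(T\text{ is expanding and at least }n\text{ points are steady})
\le\sum_{a_1+\dots+a_R=g}\ \prod_i\frac1{a_i!\,B^{a_i}}
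\le\Big(\frac{eR}{gB}\Big)^g\le N^{-g/3}.
\label{eq:steady}
\end{equation}
The last step uses $R=O(\log N)$ and $gB\ge\sqrt N$, which follow from~\eqref{eq:params} and the bound on $n$.

\subsection*{Bounding merging trajectories}

Now fix $T,T'$ and use the randomness of $\phi$. A merging point has a layer $i$ that it enters at two positions $u\ne u'$ with $\tau_i\phi_i(u)=\tau_i'\phi_i(u')$. Fix $n$ points and assign a layer to each. Let $n_i$ points be assigned to layer $i$, and condition on $\phi_1,\dots,\phi_{i-1}$.

If these $n_i$ points are to merge in layer $i$, their pairs $\{u,u'\}$ must form a loopless multigraph. Its maximum degree is at most $2$, because both position maps are bijections. It therefore contains $p\ge n_i/3$ disjoint pairs. Once $\phi_i$ is revealed at their $p$ positions $u$, its values at the $p$ positions $u'$ are prescribed. Since $p\le N/2$ and $(M)_p\ge(M/e)^p$ for $p\le M$, the conditional probability is at most
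\[
\frac1{(N-p)_p}\le\Big(\frac{2e}N\Big)^{n_i/3}.
\]
Multiply over the layers, and sum over the choices of points and layers. For $n\ge N^{3/4}/2$ and large $N$, this gives
\begin{equation}
\PP(\text{at least }n\text{ points are merging})
\le\left(\frac{eNR}{n}\Big(\frac{2e}N\Big)^{1/3}\right)^n\le N^{-n/13}.
\label{eq:merging}
\end{equation}

\subsection*{Fixing the hard-wired permutations}

Apply Markov's inequality to~\eqref{eq:expansion} and to each instance of~\eqref{eq:merging}. Outside a set of $\phi$ of probability at most $1/50+\sum_{n\ge N^{3/4}/2}N^{-n/26}<1$, two properties hold. At least half of all sequences are expanding, and
\[
\PP_{T,T'}(\text{at least }n\text{ points are merging})\le N^{-n/26}\qquad\text{for all }n\ge N^{3/4}/2 .
\]
Fix such a $\phi$. Conditioning both sequences to be expanding multiplies probabilities by at most $4$. If $\pi_T$ and $\pi_{T'}$ agree at $f\ge N^{3/4}$ points, then $\lceil f/2\rceil$ points are steady or $\lceil f/2\rceil$ are merging. By~\eqref{eq:steady}, the conditional probability of this is at most
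\[
4\big(N^{-\min\{f,k\}/6}+N^{-f/52}\big)\le N^{-\min\{f,k\}/60}
\]
for large $N$. This is~\eqref{eq:separated}.\qed

\section{Analysis of rotation rounds}
\label{app:rotation}

\subsection{Proof of Lemma~\ref{lem:decay}}

We track at most $2k$ edges, so the shifts at distinct vertices may be treated as independent. We have $Q\ge N\ge B(B-2)$. Each value of the shift at $v$ has probability within $1/Q$ of $1/\deg v$, and hence at most $2/B$. Transition operators act by pushing mass forward, and functions carry the Euclidean norm.

Put $\omega=8D$. In a tuple of edges, an index is \emph{left-light} if at most $\omega$ indices, itself included, have its left endpoint. It is \emph{left-alone} if no other index has that endpoint. The right-hand notions are defined in the same way.

For a set $I$ of indices, an \emph{$I$-coupled} round moves the entries in $I$ by one common round. It moves every other entry by an independent round of its own. This is a mixture of bijections on tuples, so its transition matrix is doubly stochastic.

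\begin{lemma}
\label{lem:spread}
Let $1\le s\le2k$, and let $x\in[N]^s$ have distinct entries on $I$. Apply an $I$-coupled left round. With probability at least $1-\delta^s$, fewer than $s/4$ of the left-light indices fail to be right-alone afterwards. The same holds with the sides exchanged.
\end{lemma}

\begin{proof}
Group together the indices that use the same shift variable. Since $G$ is simple, the members of a group reach distinct right vertices. Call a group light if its members are left-light. Reveal the shifts of the other groups first, and then those of the light groups one at a time. A light group \emph{hits} if one of its members reaches a right vertex that is already occupied.

A left-light index that is not right-alone either belongs to a group that hits, or is the first occupant of a vertex reached later by such a group. Each hit accounts for at most $2\omega$ indices in this way. So $s/4$ failures require at least $s/(8\omega)$ hits.

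Let $X$ be the set of left vertices of the light groups, and let $Y$ be the final set of occupied right vertices. A light group with $g$ members at $v$ has conditional hit probability at most $2g/B$ times the number of edges from $v$ to the vertices occupied so far. Those vertices lie in $Y$, and the groups at $v$ have at most $\omega$ members in total. Since $|X|+|Y|\le2s\le4k$, there are at most $2Ds$ edges between $X$ and $Y$. The conditional probabilities therefore always sum to at most $4\omega Ds/B$. By~\eqref{eq:chernoff}, the failure probability is at most $(32e\omega^2D/B)^{s/(8\omega)}\le\delta^s$.
\end{proof}

Call an $s$-tuple \emph{spread} if its entries are distinct and more than $s/4$ of its indices are left-alone.

\paragraph{Step 1: a double round spreads a tuple.}
Start from $s\le2k$ distinct edges and apply a common double round. After the left round, at most $2s/\omega$ vertices carry more than $\omega$ indices. They span at most $2Ds/\omega=s/4$ edges, so at most $s/4$ indices are light on neither side. A left round preserves left endpoints. By Lemma~\ref{lem:spread}, more than $s/2$ indices are therefore right-light, except with probability $\delta^s$. Applying that lemma to the right round shows that the final tuple is spread, except with total probability $2\delta^s$.

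\paragraph{Step 2: one edge.}
Let $K_1$ be the operator of a double round on one edge. Extend functions and operators by zero to the edges of $\overline G$. At a vertex of degree $b\ge B-2$, a round is within $B/Q$ in operator norm of averaging over the $b$ edges of $G$. That average is within $\sqrt{1-b/B}\le\sqrt{2/B}$ of averaging over all $B$ edges of $\overline G$. So the left and right rounds are within $2/\sqrt B$ of the corresponding averaging operators $P,P'$ of $\overline G$.

If $F$ has sum zero, then $\|P'PF\|\le B^{-1/4}\|F\|$ by condition (i). Hence $K_1$ has norm at most $\lambda:=5B^{-1/4}$ on the functions of sum zero.

\paragraph{Step 3: cancellation.}
We use a cluster expansion. Let $K$ be the operator of a common double round on $[N]^j$. For $I\subseteq J\subseteq[j]$, let $K_{I,J}$ be the operator of an $I$-coupled double round on $[N]^J$, and put
\[
\widetilde K_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}K_{I,J}.
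\]
Since $K_{I,[j]}=K_{I,J}\otimes K_1^{\otimes(j-|J|)}$, inclusion--exclusion gives
\begin{equation}
K=\sum_{J\subseteq[j]}\widetilde K_J\otimes K_1^{\otimes(j-|J|)}.
\label{eq:cluster}
\end{equation}

Let $s=|J|\ge1$. Clearly $\|\widetilde K_J\|\le2^s$. Write each transition probability as a sum over paths $x\to y\to z$, where $y$ is the tuple after the left round. Suppose that an index $i\in J$ is alone on both sides in $y$. Along this path it uses shifts at two vertices that no other index uses. The probability of the path is then the same whether or not $i\in I$, so the path cancels in $\widetilde K_J$.

If $x$ is spread, then for each $I$ the remaining paths have total probability at most $\delta^s$, by Lemma~\ref{lem:spread}. Applying the Schur test for each $I$ shows that $\widetilde K_J$ has norm at most $2^s\delta^{s/2}$ on functions supported on spread tuples.

\paragraph{Step 4: level $j$.}
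Let $\Zc_j$ be the space of functions on $[N]^j$ that are supported on tuples with distinct entries and have sum zero along each coordinate. It is invariant under $\Sym_N$. Among functions on distinct tuples, its orthogonal complement is spanned by functions that ignore one coordinate. That complement contains only levels below $j$. So every representation of level $j$ occurs in $\Zc_j$.

Take $F\in\Zc_j$ with $\|F\|=1$, and put $F'=KF\in\Zc_j$. For $J$ of size $s\ge1$, write $F'=F_1+F_2$, where $F_1$ is the part supported on tuples whose $J$-subtuple is spread. Then $\|F_1\|\le1$. By Step 1 and the Schur test, $\|F_2\|\le\sqrt{2\delta^s}$.

The splitting depends only on the coordinates in $J$. Both parts therefore still have sum zero along every coordinate outside $J$, and acting on those coordinates keeps the $J$-subtuples of $F_1$ spread. By Steps 2 and 3,
\[
\big\|\big(\widetilde K_J\otimes K_1^{\otimes(j-s)}\big)F'\big\|
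\le\lambda^{j-s}\,2^s\big(1+\sqrt2\big)\delta^{s/2}
\le\lambda^{j-s}\big(5\sqrt\delta\big)^s.
\]
The term $J=\emptyset$ contributes at most $\lambda^j$. Summing in~\eqref{eq:cluster} gives $\|K^2F\|\le(\lambda+5\sqrt\delta)^j$. Algorithm~\ref{alg:rotation} acts on $\Zc_j$ as $K^{2m}$, which proves Lemma~\ref{lem:decay}.\qed

\subsection{Proof of Lemma~\ref{lem:compute}}

Represent a function in $V_n$ by a vector of rational coefficients on the monomials of degree at most $n$. There are at most $N^{3n}$ of them. A product of monomials is zero or a monomial, and a nonzero monomial that specifies exactly $i$ values has uniform mean $1/(N)_i$. So all Gram matrices are explicit.

Let $j\le\min\{n,2k\}$. Each transition probability of one round on distinct $j$-tuples is zero or a product of at most $j$ fractions with denominator $Q$, and it can be read off from $G$. Multiplying $4m\le4N$ such matrices gives the $\mu$-mean of every monomial of degree at most $j$, in time $N^{O(n)}$. By~\eqref{eq:inversion}, these means determine $1+\mu_1+\dots+\mu_j$ through a linear system in the Gram matrix. Any solution of that system represents the same function. Taking differences gives the $\mu_j$. On $V_n$, the projection $\Pi$ is the identity if $n\le k$, and otherwise it is obtained from a system of the same kind.

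Exact rational linear algebra takes polynomial time. Thus each map $f\mapsto\Pi(\mu_jf)$ used in~\eqref{eq:series} up to index $n$ has a rational matrix computable in time $N^{O(n)}$. These matrices have a common denominator with $N^{O(n)}$ bits. Bit lengths grow only additively over the $n$ stages of the recursion, so $w_n(\pi)$ is computed exactly in time $N^{O(n)}$. A coin with the resulting rational bias can be tossed in expected time polynomial in its bit length. All implied constants are absolute.\qed

\end{document}
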